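\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{From Few States to Distinct Counters:\\ Sample-Based Simulation of Insertion-Only Streaming Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distinct counters have double-logarithmic size and can be merged regardless of order and overlap. Cohen (KDD 2017) extended their reach to concave frequency statistics by mapping data elements at random to output keys and counting these. She asked for the limits of this approach.

We show that the approach can simulate arbitrary insertion-only algorithms that have few states. Take an algorithm with $s$ bits of memory and $r$ passes, with free randomness but no free clock. For any fixed $\epsilon,\delta>0$ we replace it by fewer than $2^{2rs}$ distinct counters, of total size $2^{O(rs)}\log\log m$ on $m$ elements. The counters reproduce, within total variation distance $\epsilon$, the output of the algorithm on a random ordering of the data in which each element is omitted with probability at most $\delta$. Both the omission and the exponential dependence on $s$ are necessary.

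We apply the simulation to monotone subadditive functions of the frequency vector, which need not be sums over keys or symmetric. If such a statistic has a $D$-approximation algorithm as above, then on polynomially related data sizes it is within a factor $2^{O(rs)}D$ of the square of a multivariate complement Laplace transform. This characterizes the monotone subadditive statistics of polynomial range that have a polylogarithmic approximation in double-logarithmic space: they are exactly those that a single distinct counter approximates this well.
\end{abstract}

\section{Introduction}

A data set $E$ consists of at most $m$ elements. Each element has a unique identifier and a \emph{key} from a finite set $\X$. The \emph{frequency vector} $w\in\mathbb{N}^{\X}$ records the number of elements with each key, and $|w|$ denotes their total. We are interested in what can be learned about $w$ with very little memory.

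The model example is the number of distinct keys. When hash functions are supplied for free, a line of work from Flajolet and Martin~\cite{FM} to HyperLogLog~\cite{HLL} approximates it with $O(\log\log m)$ bits. These counters are arrays of registers, each holding a minimum or a maximum. Sketches of parts of the data can therefore be merged in any order, even when the parts overlap.

Cohen~\cite{Cohen17} used distinct counters as a general tool. In her framework each element is mapped at random to a set of \emph{outkeys}, and the outkeys are fed to a distinct counter. This gives double-logarithmic sketches for the statistics
\begin{equation}\label{eq:univariate}
\sum_{x\in\X}\int_0^\infty a(t)\,(1-e^{-t w_x})\,dt,\qquad a\ge 0,
\end{equation}
which are nonnegative combinations of values of the \emph{complement Laplace transform} of the frequencies. They include low moments and logarithms, and they approximate every concave sublinear frequency statistic within a constant. The framework was later extended to sampling~\cite{CG} and to robust resettable streams~\cite{CGNS}. Pettie and Wang~\cite{PW} explained the class~\eqref{eq:univariate} through the L\'evy--Khintchine theorem.

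Cohen's paper ends by asking for the limits of the approach, and suggests that sample-based sketches are confined to sublinear statistics. There are two things to understand here. One is which statistics reduce to distinct counting. The other is whether some entirely different algorithm of similar size can do more. A streaming algorithm need not keep minima. It can overwrite its state, wait for patterns, and make several passes.

Existing characterizations do not settle this. Those for insertion-only streams concern polylogarithmic space and special families, such as sums $\sum_x f(w_x)$~\cite{BO,BCWY} and symmetric norms~\cite{BBCKY}. General normal forms are known in other models. Turnstile algorithms that are correct on sufficiently long streams can be replaced by linear sketches~\cite{LNW}. Norms with small distance sketches embed into $\ell_{1-\epsilon}$~\cite{AKR}. Both results rely on subtraction. Without it, deterministic algorithms for order-invariant functions can be made mergeable~\cite{MUD}, and any one-pass algorithm with $N$ states can be run on disjoint parts by composing transition tables of $N\log N$ bits. Neither construction tolerates overlap or says what the algorithm measures.

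\subsection*{Contributions overview and organization}

We give a normal form for insertion-only algorithms, and the normal form is Cohen's framework. The algorithms we consider have $s$ bits of memory, $r$ passes, and unlimited free randomness. They have no free clock: an algorithm that needs its position in the stream must store it. Section~\ref{sec:model} has the definitions.

In Sections~\ref{sec:sim} and~\ref{sec:decode} we prove the main result, Theorem~\ref{thm:sim}. We attach one distinct counter to each pair of states and count the elements that would cause that transition. For fixed $\epsilon$ and $\delta$, these counters take $2^{O(rs)}\log\log m$ bits. From them we recover, within total variation distance $\epsilon$, the output of the algorithm on a \emph{$\delta$-thinned stream}, which is a random ordering that omits each element with probability at most $\delta$. The theorem makes no assumption on what the algorithm computes. Its core is a bound on the total variation of the conditional output probability along a run. This bound does not depend on the length of the stream.

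In Section~\ref{sec:laplace} we turn to monotone subadditive statistics $F(w)$. Examples are monotone norms, monotone submodular functions, and matching and covering numbers. We extend~\eqref{eq:univariate} to the \emph{multivariate} transform
\[
G(w)=\int \bigl(1-e^{-\langle\theta,w\rangle}\bigr)\,a(d\theta),
\]
which one distinct counter can estimate. Suppose that for each $t$ some algorithm distinguishes $F\le t$ from $F>Dt$, even if only in random order. Theorem~\ref{thm:laplace} then gives a transform with
\[
F\ \le\ G^2\ \le\ 2^{O(rs)}D\cdot F
\]
on data of polynomially related size, when the range of $F$ is polynomial. At polylogarithmic approximation, double-logarithmic streaming algorithms, polylogarithmic sample-based sketches, and a single distinct counter thus handle the same such statistics (Corollary~\ref{cor:equiv}). The statement is modeled on the theorem of Andoni, Krauthgamer and Razenshteyn~\cite{AKR}, with distinct counting in the role of $\ell_1$.

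In Section~\ref{sec:full} we show that the approximation factor can be preserved when $F$ is monotone and fractionally subadditive. Constant-size streaming tests with gap $D$ yield a sample-based sketch of double-logarithmic size with approximation $(1+\epsilon)D$.

In Section~\ref{sec:lower} we derive lower bounds. Monotone subadditive statistics with small algorithms satisfy an approximate concavity inequality, in line with Cohen's suggestion, but concavity is not sufficient. We also show that thinning, the exponential dependence on $s$, and the square on $G$ are each necessary. All our results concern space. We do not bound running times or optimize exponents.

\section{Algorithms and sample-based sketches}\label{sec:model}

We assume throughout that $m\ge 16$ and $r,s\ge1$.

\paragraph{Streaming algorithms.}
An \emph{$(r,s)$-algorithm} has a random read-only \emph{seed}, whose length is unlimited and is not charged. The seed determines an initial state in $[2^s]$, a stochastic matrix on $[2^s]$ for each pass and each key, and an output for each final state. The algorithm reads the same stream $r$ times. On each element it uses fresh coins to move according to the matrix of the current pass and the key of the element.

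\paragraph{Sample-based sketches.}
Given its seed, a \emph{sample-based sketch} has a finite set of states with an associative, commutative and idempotent merge $\vee$ and a neutral state. We write $q\preceq q'$ when $q\vee q'=q'$. Each element independently draws a state from a distribution determined by the seed and its key. The sketch $\sigma(w)$ is the merge of all the draws, and the output is a possibly randomized function of the sketch and the seed. The draws can be obtained by hashing identifiers, so processing an element twice has no effect. Such sketches are order- and duplicate-insensitive in the sense of~\cite{NGSA}. They include every element mapping followed by distinct counters.

Following~\cite{CNSSS}, a sketch has \emph{rank} at most $\kappa$ if every finite list of states has a sublist of at most $\kappa$ states with the same merge. A register that holds a minimum has rank $1$, and the rank of a tuple of sketches is at most the sum of their ranks. A sketch of $b$ bits has rank at most $b$, because the subsets of a minimal sublist have distinct merges.

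\paragraph{Distinct counters.}
We use the following standard counter~\cite{Cohen97}.

\begin{lemma}\label{lem:counter}
For $\eta,\beta\in(0,1/2)$, a number $c\le m$ of distinct outkeys can be estimated within relative error $\eta$, with probability $1-\beta$, from $k=O(1/(\beta\eta^2))$ minimum registers of $O(\log\frac1{\beta\eta}+\log\log m)$ bits each.
\end{lemma}
\begin{proof}
For each register, hash the outkeys to independent exponential values with mean $1$. Clamp the values to $[\beta/(4km),4k/\beta]$, round them to powers of $1+\eta/10$, and keep the minimum. For $c\ge 1$ the true minimum is exponential with mean $1/c$, so clamping affects some minimum with probability at most $\beta/2$. By Chebyshev's inequality, the average of the true minima is $(1\pm\eta/10)/c$ with probability $1-\beta/2$.
\end{proof}

As is common in practice, our counters also have an exact mode for small inputs. A counter with \emph{capacity} $K$ keeps the set of short records it has received, and replaces this set by the state ``overflow'' once it has more than $K$ members. This component has rank at most $K+1$.

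\paragraph{Thinned streams.}
Let $1/\delta\ge2$ be an integer, and put $d=2m$ and $L=2d/\delta$. Add blank items to $E$ until there are $L$ items, and permute them uniformly at random. Independently draw $T$ uniformly from $\{L-2d+1,\dots,L-d\}$. The \emph{$\delta$-thinned stream} consists of the non-blank items in the first $T$ positions. Each element is omitted with probability at most $\delta$. Given the set of retained elements, their order is uniform.

\section{Transition measurements}\label{sec:sim}

\begin{theorem}\label{thm:sim}
Let $\mathcal A$ be an $(r,s)$-algorithm, let $N=2^{rs}$, let $\epsilon\in(0,1)$, and let $1/\delta\ge 2$ be an integer. For every $m$ there is a sample-based sketch, consisting of $N(N-1)$ distinct counters, with
\[
\text{rank }\ (N/\epsilon\delta)^{O(1)}\qquad\text{and size }\ (N/\epsilon\delta)^{O(1)}\log\log m\ \text{ bits},
\]
such that for every data set of at most $m$ elements, the output of the sketch is within total variation distance $\epsilon$ of the output of $\mathcal A$ on the $\delta$-thinned stream.
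\end{theorem}

Note that the rank does not depend on $m$. If $\mathcal A$ estimates a statistic that thinning is unlikely to change by much, then the sketch estimates it with essentially the same accuracy.

The element mapping is Algorithm~\ref{alg:map}. An element tosses in advance all the coins that $\mathcal A$ could use on it. This turns the element into a map $\phi_e$ on $[2^s]^r$, a set that we identify with $[N]$.

\begin{algorithm}[h]
\caption{Mapping an element to transition counters}\label{alg:map}
\DontPrintSemicolon
\KwIn{Element $e$, the matrices of $\mathcal A$, a label range $B$}
\ForEach{pass $p\in[r]$ and state $q\in[2^s]$}{
draw $\phi_e^{p}(q)$ from row $q$ of the matrix for pass $p$ and the key of $e$\;}
$\phi_e(q_1,\dots,q_r)\gets(\phi^1_e(q_1),\dots,\phi^r_e(q_r))$\;
draw a label $\lambda_e$ uniformly from $[B]$\;
\ForEach{$i\in[N]$ with $\phi_e(i)\ne i$}{
send the identifier of $e$, with record $(\lambda_e,\phi_e)$, to counter $(i,\phi_e(i))$\;}
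\end{algorithm}

Fix the maps, and for $i\ne j$ let
\[
S_{ij}=\{e\in E\mid \phi_e(i)=j\}.
\]
A \emph{$(K,\eta)$-measurement} of the maps provides the following. For each pair with $|S_{ij}|\le K$ it lists the elements of $S_{ij}$ with their maps, in such a way that equal elements in different lists can be recognized. For each other pair it gives a number in $(1\pm\eta)|S_{ij}|$.

Let $\Pi(i,j)$ be the probability that applying the maps along the $\delta$-thinned stream takes $i$ to $j$. We prove the following lemma in the next section.

\begin{lemma}[Decoding]\label{lem:decode}
For $\gamma\in(0,1)$ let
\[
\eta=\frac{\gamma\delta}{60N},\qquad M=\Bigl\lceil\frac{8N^2}{\gamma\delta\eta^2}\Bigr\rceil,\qquad K=\Bigl\lceil\frac{N^2M}{\eta}\Bigr\rceil .
\]
From any $(K,\eta)$-measurement of any family of at most $m$ maps on $[N]$ we can compute a nonnegative matrix $\widehat\Pi$ with $|\widehat\Pi(i,j)-\Pi(i,j)|\le\gamma$ for all $i,j$.
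\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Fix the seed of $\mathcal A$ and set $\gamma=\epsilon/(2N)$. Each counter has capacity $K$ and the registers of Lemma~\ref{lem:counter}, with error $\eta$ and failure probability $\epsilon/(4N^2)$. Take $B=\lceil 4N^4(K+1)^2/\epsilon\rceil$. A record has $O(\log B+N\log N)$ bits, so the rank and size are as claimed.

Condition on the maps, and select $\min\{|S_{ij}|,K+1\}$ elements from each $S_{ij}$. With probability at least $1-\epsilon/4$ the selected elements have distinct labels. In that case counter $(i,j)$ overflows exactly when $|S_{ij}|>K$, and labels identify the elements in the other counters. Taking the registers into account as well, the sketch is a $(K,\eta)$-measurement with probability at least $1-\epsilon/2$.

Let $q_0$ be the initial state, and run the algorithm with the maps $\phi^p_e$ in place of its coins. The passes end in states $q_1,\dots,q_r$ exactly when the maps $\phi_e$, applied along the stream, take $(q_0,\dots,q_{r-1})$ to $(q_1,\dots,q_r)$. So the distribution of $(q_1,\dots,q_r)$ over the thinned stream consists of $N$ entries of $\Pi$. The same entries of $\widehat\Pi$ have total error at most $\epsilon/2$. After normalization they form a distribution within total variation distance $\epsilon/2$ of the true one. The sketch samples from it and returns the output of $\mathcal A$ at $q_r$.

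Finally we average over the maps. They are independent of the stream, and each $\phi_e^p$ is used at most once. The run is therefore distributed exactly as a run of $\mathcal A$.
\end{proof}

\section{Decoding transition measurements}\label{sec:decode}

We now prove Lemma~\ref{lem:decode}. The decoder treats elements that cause rare transitions exactly and replaces all other items by one Markov kernel. This kernel has a small relative error at every step, and the number of steps is not bounded in terms of $N$. We must show that the errors do not accumulate.

For a fixed Markov chain, insensitivity to entrywise relative errors is classical~\cite{OC}, and related ideas appear in finite-memory statistics~\cite{HC,LR}. Here the errors depend on the history, and the rare elements make the process inhomogeneous. The potential function we use is a sum of distances between acceptance probabilities, as in the weight lemma for regular branching programs~\cite{BRRY}.

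\subsection{Rare transitions}

Start with $Z=\emptyset$. While some pair has $0<|S_{ij}\setminus Z|\le M$, add $S_{ij}$ to $Z$. Each pair is used at most once, so $|Z|\le N^2M\le \eta K$ throughout. A pair with $|S_{ij}|>K$ always has $|S_{ij}\setminus Z|\ge(1-\eta)|S_{ij}|>M$. The procedure therefore needs only the listed sets, and the decoder can carry it out.

At the end, each $c_{ij}=|S_{ij}\setminus Z|$ is either zero or larger than $M$. Let $\hat c_{ij}=c_{ij}$ for listed pairs, and let $\hat c_{ij}$ be the supplied estimate of $|S_{ij}|$ for the others. Then
\begin{equation}\label{eq:chat}
(1-\eta)c_{ij}\le\hat c_{ij}\le\frac{1+\eta}{1-\eta}\,c_{ij}.
\end{equation}
Call the $L'=L-|Z|$ items outside $Z$ \emph{ordinary}. They include the blanks. Define $P(i,j)=\hat c_{ij}/L'$ for $j\ne i$. Since $\sum_{j\ne i}\hat c_{ij}\le 2m\le L'$, we can complete $P$ to a stochastic matrix.

In this section $t$ denotes a position in the permutation. Let $P_t(i,j)$ be the fraction of the ordinary items after position $t$ that belong to $S_{ij}$. We say that $t$ is \emph{good} if
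\begin{equation}\label{eq:good}
|P_t(i,j)-P(i,j)|\le3\eta\,P(i,j)\qquad\text{for all }i\ne j .
\end{equation}
Whether $t$ is good is determined by the first $t$ items.

\begin{lemma}\label{lem:good}
With probability at least $1-\gamma/2$, all $t\le L-d$ are good.
\end{lemma}
\begin{proof}
Pairs with $c_{ij}=0$ satisfy~\eqref{eq:good} trivially. Fix a pair with $c_{ij}>M$ and let $p=c_{ij}/L'$. Let $p_k$ be the fraction of the last $k$ ordinary items that belong to $S_{ij}$. For $t\le L-d$ at least $d-|Z|\ge m$ ordinary items remain, so $P_t(i,j)=p_k$ for some $k\ge m$.

As $k$ decreases from $L'$ to $m$, the sequence $p_k$ is a martingale that starts at $p$. Its last term has variance at most $p/m$. Doob's inequality gives
\[
\Pr\Bigl[\max_{k\ge m}|p_k-p|>\eta p\Bigr]\le\frac1{\eta^2pm}\le\frac{4}{\eta^2\delta M}\le\frac{\gamma}{2N^2}.
\]
Outside this event,~\eqref{eq:chat} places $P_t(i,j)/P(i,j)$ between $(1-\eta)^2/(1+\eta)\ge1-3\eta$ and $(1+\eta)/(1-\eta)\le1+3\eta$. A union bound over pairs completes the proof.
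\end{proof}

\subsection{The reference process}

Fix a start state $i^*$ and a target state $j^*$. Let $X_t$ be the state after $t$ items, where $X_0=i^*$ and blanks act as the identity. Let $R_t$ be the set of elements of $Z$ that lie after position $t$. Writing $\rho_t=\Pr[T=t]$, we have
\begin{equation}\label{eq:Pi}
\Pi(i^*,j^*)=\E\sum_t\rho_t\one[X_t=j^*].
\end{equation}

Given the first $t$ items, the next item is each $e\in R_t$ with probability $1/(L-t)$. With the remaining probability $o_t=1-|R_t|/(L-t)$ it is ordinary, and then the state moves from $i$ to $j\ne i$ with probability $P_t(i,j)$.

The \emph{reference process} uses $P$ in place of $P_t$ and is otherwise the same. It is a time-dependent Markov chain on pairs $(X_t,R_t)$, and the decoder knows its transitions. We write $\E_t$ for the expectation over one real step given the first $t$ items, and $\widehat\E_t$ for the expectation over one reference step from $(X_t,R_t)$. For any function $f$ of $(X_{t+1},R_{t+1})$,
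\begin{equation}\label{eq:onestep}
\E_tf-\widehat\E_tf=o_t\sum_{j\ne X_t}\bigl(P_t(X_t,j)-P(X_t,j)\bigr)\bigl(f(j,R_t)-f(X_t,R_t)\bigr).
\end{equation}

Let $g_t(v,R,\ell)$ be the probability that the reference process, started from $(v,R)$ at time $t$, has $X_{t+\ell}=j^*$. Define
\[
h_t(v,R)=\sum_{\ell=0}^{L-d-t}\rho_{t+\ell}\,g_t(v,R,\ell)\ \in[0,1].
\]
In particular $h_{L-d+1}=0$. The decoder outputs $\widehat\Pi(i^*,j^*)=h_0(i^*,Z)$. By the Markov property, for $t\le L-d$,
\begin{equation}\label{eq:markov}
h_t(X_t,R_t)=\rho_t\one[X_t=j^*]+\widehat\E_t\,h_{t+1}(X_{t+1},R_{t+1}).
\end{equation}

The next lemma says that $h$ has small drift also when its first argument is held fixed. This is where we use the randomness of $T$.

\begin{lemma}\label{lem:shift}
For every state $v$ and every $t\le L-d$,
\[
\bigl|\widehat\E_t\,h_{t+1}(v,R_{t+1})-h_t(v,R_t)\bigr|\le1/d .
\]
\end{lemma}
\begin{proof}
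Let $A_k$ be the $0/1$ matrix of $\phi_e$ if position $k$ holds $e\in Z$, and let $A_k=P$ otherwise. Then $g_t(v,R_t,\ell)$ is the expectation, given $R_t$, of entry $(v,j^*)$ of $A_{t+1}\cdots A_{t+\ell}$. Likewise, $\widehat\E_t\,g_{t+1}(v,R_{t+1},\ell)$ is the expectation, given $R_t$, of the same entry of $A_{t+2}\cdots A_{t+\ell+1}$. Given $R_t$, the matrices $A_{t+1},\dots,A_L$ are exchangeable, so the two expectations are equal. The difference in the lemma is therefore
\[
\sum_{\ell=0}^{L-d-t}(\rho_{t+\ell+1}-\rho_{t+\ell})\,g_t(v,R_t,\ell).
\]
At most one coefficient equals $1/d$, at most one equals $-1/d$, and the rest vanish.
\end{proof}

\subsection{Stability}

Let $\zeta$ be the first $t\le L-d$ that is not good, and let $\zeta=L-d+1$ if there is none. This is a stopping time. Define
\[
V_t=o_t\sum_{j\ne X_t}P(X_t,j)\,\bigl|h_{t+1}(j,R_t)-h_{t+1}(X_t,R_t)\bigr|,
\]
the expected movement of $h$ that is due to an ordinary transition at the next step.

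\begin{lemma}\label{lem:variation}
In the real process, $\E\sum_{t<\zeta}V_t\le10N/\delta$.
\end{lemma}
\begin{proof}
Let
\[
Y_t^v=h_t(X_t,R_t)-h_t(v,R_t),\qquad\Psi_t=\sum_{v\in[N]}|Y^v_t|\ \in[0,N].
\]
By~\eqref{eq:markov} and Lemma~\ref{lem:shift}, $|\widehat\E_tY^v_{t+1}-Y_t^v|\le2/d$. Hence $\widehat\E_t|Y^v_{t+1}|\ge|Y_t^v|-2/d$ for every $v$.

For $v=X_t$ we can do better. Here $Y_t^v=0$, and the ordinary steps alone give $\widehat\E_t|Y^v_{t+1}|\ge V_t$. Summing over $v$,
\[
\widehat\E_t\Psi_{t+1}\ge\Psi_t+V_t-2N/d .
\]
For fixed $R_{t+1}$, the potential $\Psi_{t+1}$ is an $N$-Lipschitz function of $h_{t+1}(X_{t+1},R_{t+1})$. So when $t$ is good,~\eqref{eq:good} and~\eqref{eq:onestep} give
\[
|\E_t\Psi_{t+1}-\widehat\E_t\Psi_{t+1}|\le3\eta NV_t\le V_t/2 .
\]
Thus $\E_t\Psi_{t+1}-\Psi_t\ge V_t/2-2N/d$ for $t<\zeta$. Summing over these at most $L$ steps and taking expectations,
\[
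N\ \ge\ \tfrac12\,\E\sum_{t<\zeta}V_t-\frac{2NL}{d}.
\]
Since $L/d=2/\delta$, the expected sum is at most $2N+8N/\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Let
\[
U_t=\sum_{k<t}\rho_k\one[X_k=j^*]+h_t(X_t,R_t).
\]
Then $U_t\in[0,1]$ and $U_0=\widehat\Pi(i^*,j^*)$. By~\eqref{eq:markov}, $\widehat\E_tU_{t+1}=U_t$. For good $t$,~\eqref{eq:good} and~\eqref{eq:onestep} therefore give $|\E_tU_{t+1}-U_t|\le3\eta V_t$. By Lemma~\ref{lem:variation},
\[
|\E U_\zeta-U_0|\le30\eta N/\delta=\gamma/2 .
\]
When $\zeta=L-d+1$, the value $U_\zeta$ equals the sum in~\eqref{eq:Pi}. Both lie in $[0,1]$ always, so Lemma~\ref{lem:good} gives $|\E U_\zeta-\Pi(i^*,j^*)|\le\gamma/2$.
\end{proof}

\section{The multivariate Laplace$^c$ transform}\label{sec:laplace}

From now on a \emph{statistic} is a function $F:\mathbb N^{\X}\to[0,\infty)$ with $F(0)=0$ that is monotone and subadditive:
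\[
F(u)\le F(u+w)\le F(u)+F(w).
\]
A key $x$ whose unit vector $e_x$ has $F(e_x)=0$ never affects $F$. We discard such keys and scale so that $F(w)\ge1$ for $w\ne0$. Let
\[
\Delta=\max_{|w|\le m}F(w),\qquad m^+=\lceil(\Delta+1)m\rceil .
\]

For $t>0$ and $D\ge1$, a \emph{$(t,D)$-test} accepts with probability at most $1/3$ when $F(w)\le t$, and with probability at least $2/3$ when $F(w)>Dt$. We require this for $|w|\le m^+$. A streaming test needs to be correct only on a uniformly random ordering. A \emph{$D$-approximation} returns a value in $[F/D,F]$ with probability at least $2/3$. If it works for $m^+$ elements, it yields a $(t,D)$-test for every $t$.

A \emph{Laplace$^c$ transform} is a function
\begin{equation}\label{eq:G}
G(w)=\int\bigl(1-e^{-\langle\theta,w\rangle}\bigr)\,a(d\theta),
\end{equation}
where $a$ is a finite measure on $[0,\infty]^{\X}$ and $\infty\cdot0=0$. These are multivariate Bernstein functions. They are concave and closed under nonnegative combinations. Measures on the coordinate axes give sums over keys as in~\eqref{eq:univariate}. Measures on $\{0,\infty\}^{\X}$ give coverage functions, whose power to approximate other set functions is studied in~\cite{DDSSS}.

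\begin{theorem}\label{thm:laplace}
Suppose that for every $t>0$ some $(r,s)$-algorithm is a $(t,D)$-test for the statistic $F$. Then there are Laplace$^c$ transforms $G$ and $G_1$ such that for all $|w|\le m$,
\begin{align*}
F(w)&\le G(w)^2\le2^{O(rs)}D\cdot F(w),\\
F(w)&\le G_1(w)\le2^{O(rs)}D\log(2\Delta)\cdot F(w).
\end{align*}
Conversely, if $F\le G^2\le\Lambda F$ for $|w|\le m^+$, then $F$ has a one-bit sample-based $(t,11\Lambda)$-test for every $t$.
\end{theorem}

\subsection{Element mapping}\label{sec:poisson}

The converse is a direct extension of the mappings of~\cite{Cohen17,PW}. Let the seed contain a Poisson process $\theta^{(1)},\theta^{(2)},\dots$ with intensity $\lambda a$. An element with key $x$ emits each outkey $i$ independently with probability $1-e^{-\theta^{(i)}_x}$. The data set then emits $i$ with probability $1-e^{-\langle\theta^{(i)},w\rangle}$. The number of distinct outkeys is therefore Poisson with mean $\lambda G(w)$.

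For the test, take $\lambda=1/(3\sqrt{\Lambda t})$ and accept if any outkey is emitted. The mean is at most $1/3$ when $F\le t$. It exceeds $\sqrt{11}/3>\ln3$ when $F>11\Lambda t$. This proves the converse in Theorem~\ref{thm:laplace}.

If $G(w)\ge1$ for $w\ne0$, we can instead take $\lambda$ to be a large constant. One distinct counter, of size double-logarithmic in the largest value of $G$, then estimates $G$ within any fixed relative error.

\subsection{Sample-based tests}

We say that $F$ is \emph{fractionally subadditive}~\cite{Feige} if $\E F(w')\ge pF(w)$ whenever $w'$ is the frequency vector of a random subset that contains each element with probability at least $p$. This holds for monotone norms, monotone submodular functions of the set of elements, and matching size.

\begin{lemma}\label{lem:transfer}
Suppose that an $(r,s)$-algorithm is a $(t,D)$-test for $F$. Then $F$ has a sample-based $(t,2D)$-test of rank $2^{O(rs)}$. If $F$ is fractionally subadditive, then for $\epsilon\in(0,1/2)$ it has a sample-based $(t,D/(1-\epsilon))$-test of rank $(2^{rs}/\epsilon)^{O(1)}$ and size $(2^{rs}/\epsilon)^{O(1)}\log\log m^+$.
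\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:sim} to $m^+$ elements with total variation distance $1/24$. Let $w'$ be the frequency vector of the thinned stream, so that $F(w')\le F(w)$.

For the first claim take $\delta=1/24$. Given $T$, there are $24$ disjoint blocks of $L-T$ positions, one of which is the omitted block. The complements of any two blocks cover the data. By subadditivity, at most one block has a complement with value below $F(w)/2$. By symmetry, $F(w')<F(w)/2$ with probability at most $1/24$.

For the second claim take $\delta=1/\lceil24/\epsilon\rceil$. Then $\E[F(w)-F(w')]\le\delta F(w)$. By Markov's inequality, $F(w')<(1-\epsilon)F(w)$ with probability at most $1/24$.

In both cases the sketch accepts with probability at most $9/24$ below the gap and at least $14/24$ above it. The majority of a constant number of independent copies is a test.
\end{proof}

\subsection{Padding}

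Fix a sample-based sketch of rank $\kappa$. Let $H_u(w)$ be the probability, over the seed and all draws, that adding new elements with frequencies $w$ changes the sketch of a data set with frequencies $u$.

The function $H_u$ is a Laplace$^c$ transform. Indeed, given the seed and $\sigma(u)$, let $e^{-\theta_x}$ be the probability that a draw $q$ for key $x$ satisfies $q\preceq\sigma(u)$. The sketch is unchanged exactly when all new draws satisfy this, which has probability $e^{-\langle\theta,w\rangle}$.

If $v=v_0+\dots+v_k$, then
\begin{equation}\label{eq:loo}
\sum_{i=0}^kH_{v-v_i}(v_i)\le\kappa .
\end{equation}
To see this, choose at most $\kappa$ of the states $\sigma(v_i)$ whose merge is $\sigma(v)$. Leaving out any other part does not change the sketch. This counting argument is familiar from sampling lemmas~\cite{GW}. Cohen, Nelson, Sarl\'os, Singhal and Stemmer~\cite{CNSSS} use it with a uniformly random base set for cardinality sketches. For a general statistic we choose the base set by duality.

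\begin{lemma}\label{lem:pad}
For every $b>0$ there is a distribution on vectors $u$ with $F(u)\le b$ and $|u|\le bm$ such that
\[
\E_uH_u(w)\le4\kappa F(w)/b\qquad\text{for all }|w|\le m .
\]
\end{lemma}
\begin{proof}
Consider the following game. One player chooses a distribution on $\{u:|u|\le bm\}$ with $\E F(u)\le b/2$. The other chooses a distribution $\mu$ on $\{w:0<|w|\le m\}$. The first player pays $\E[H_u(w)/F(w)]$. Both strategy sets are polytopes, and the payoff is bilinear.

Given $\mu$, put $c=1/\E_\mu[1/F]\ge1$ and $\mu'(w)=c\,\mu(w)/F(w)$. Then $\mu'$ is a distribution with $\E_{\mu'}F=c$. Let $u$ be the sum of $k=\lfloor b/(2c)\rfloor$ independent samples from $\mu'$. This strategy is allowed, since $|u|\le km$ and $\E F(u)\le kc\le b/2$. By~\eqref{eq:loo} and exchangeability, its payoff is
\[
\frac1c\,\E_{u}\E_{w\sim\mu'}H_u(w)\le\frac{\kappa}{c(k+1)}\le\frac{2\kappa}b .
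\]
By the minimax theorem, a single allowed distribution achieves $2\kappa/b$ against every $w$. Condition it on the event $F(u)\le b$, which has probability at least $1/2$.
\end{proof}

\subsection{Combining thresholds}

\begin{lemma}\label{lem:glue}
Suppose that $F$ has a sample-based $(t,D)$-test of rank at most $\kappa$ for every $t$. Then there are Laplace$^c$ transforms with $F\le G^2\le O(\kappa D)F$ and $F\le G_1\le O(\kappa D\log(2\Delta))F$ for $|w|\le m$.
\end{lemma}
\begin{proof}
For $t\le\Delta$, apply Lemma~\ref{lem:pad} to the test for $t$ with $b=t$, and put $H^t=\E_uH_u$. This is a Laplace$^c$ transform with
\[
H^t(w)\le\min\{1,4\kappa F(w)/t\}.
\]
Suppose that $F(w)>Dt$. Every $u$ in the support has $F(u)\le t$, $F(u+w)>Dt$ and $|u+w|\le m^+$. The acceptance probabilities on $u$ and on $u+w$ thus differ by at least $1/3$. They differ by at most $H_u(w)$, so $H^t(w)\ge1/3$.

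Let $G=\sum_t\sqrt t\,H^t$, where $t$ ranges over all $2^j\le\Delta$ with $j\in\mathbb Z$. For $w\ne0$, one such $t$ lies in $[F(w)/(2D),F(w)/D)$. Hence $G(w)^2\ge F(w)/(18D)$. With $y=4\kappa F(w)$ we also have
\[
G(w)\le\sum_{t\le y}\sqrt t+\sum_{t>y}\frac y{\sqrt t}\le7\sqrt y .
\]
Similarly, let $G_1=\sum_tt\,H^t$ over the powers of two in $[1/(2D),\Delta/D)$. Then
\[
F/(6D)\le G_1\le4\kappa(\log_2\Delta+2)F .
\]
Rescaling $G$ and $G_1$ gives the claim.
\end{proof}

Lemmas~\ref{lem:transfer} and~\ref{lem:glue} complete the proof of Theorem~\ref{thm:laplace}.

\begin{corollary}\label{cor:equiv}
Let $F_n$ be monotone subadditive statistics on $n$ keys with $1\le F_n(e_x)\le n^{O(1)}$. The following are equivalent, when each is required for every polynomial bound $m(n)$ on the number of elements.
\begin{enumerate}
\item $F_n$ has a polylogarithmic approximation by an $(O(1),O(\log\log n))$-algorithm in random order.
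\item $F_n$ has a polylogarithmic approximation by a sample-based sketch of polylogarithmic size.
\item $F_n$ is within a polylogarithmic factor of a Laplace$^c$ transform.
\item $F_n$ has a polylogarithmic approximation by an element mapping followed by one distinct counter of $O(\log\log n)$ bits.
\end{enumerate}
\end{corollary}
\begin{proof}
By subadditivity, $\Delta$ and $m^+$ are polynomial in $n$. Theorem~\ref{thm:laplace} shows that (1) implies (3). Lemma~\ref{lem:glue} shows that (2) implies (3), since rank is at most size. Section~\ref{sec:poisson} shows that (3) implies (4), and (4) is a special case of both (1) and (2).
\end{proof}

\section{Preserving the approximation factor}\label{sec:full}

A single counter loses a factor that depends on $rs$. Keeping a separate test for each threshold avoids this loss, but there are logarithmically many thresholds. Padding lets us store only a short window of them, much as HyperLogLog registers can be stored as offsets from one exponent.

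\begin{theorem}\label{thm:full}
Let $F$ be a fractionally subadditive statistic. Suppose that for every $t>0$ some $(r,s)$-algorithm is a $(t,D)$-test for $F$. Then for $\epsilon\in(0,1/4)$ there is a sample-based sketch of
\[
(2^{rs}D/\epsilon)^{O(1)}\log\log(m\Delta)
\]
bits that, for each $|w|\le m$, returns a value in $[F(w)/((1+\epsilon)D),\,F(w)]$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
Let $D'=D/(1-\epsilon)$. The \emph{levels} are the integers $j$ for which $t_j=(1+\epsilon)^j$ lies in $[1/(2D'),\Delta]$. Lemma~\ref{lem:transfer} gives a $(t_j,D')$-test of rank $\kappa_0=(2^{rs}/\epsilon)^{O(1)}$ for each level. By majority vote, reduce its error to a value $\beta$ chosen below. Call the resulting sketch $\sigma_j$. Its rank is $\kappa=O(\kappa_0\log(1/\beta))$.

Draw $u_j$ from Lemma~\ref{lem:pad} with $b=\epsilon t_j$, and include $u_j$ and $\sigma_j(u_j)$ in the seed. Level $j$ is \emph{touched} if $\sigma_j(u_j+w)\ne\sigma_j(u_j)$. Let
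\[
W=1+\lceil\log_{1+\epsilon}(200\kappa D'/\epsilon^2)\rceil .
\]
Choose $\beta=(\epsilon/(\kappa_0D))^{C}$, with an absolute constant $C$ large enough that $(W+2)\beta\le0.05$.

The sketch stores the highest touched level $J$ and the states $\sigma_j(u_j+w)$ for $J-W<j\le J$. When two sketches are merged, the new $J$ is the larger of the two. Each level of the new window is, in each part, either stored or untouched, and in the latter case its state is known from the seed. So the merge is exact and the sketch is sample-based. Its size is as claimed. The output is $(1-\epsilon)t_j$ for the highest stored level whose test accepts, or $0$ if there is none.

The output is correct for $w=0$. Fix $w\ne0$, and let $j_0$ be the highest level with $D't_{j_0}<F(w)$. Then $t_{j_0}\ge F(w)/((1+\epsilon)D')$. The test at $j_0$ accepts $u_{j_0}+w$ with probability at least $1-\beta$, and it accepts $u_{j_0}$ with probability at most $\beta$. So with probability at least $1-2\beta$ this level is touched and accepts.

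Let $y=100\kappa F(w)/\epsilon^2$. The probability that some level with $t_j>y$ is touched is at most
\[
\sum_{t_j>y}\frac{4\kappa F(w)}{\epsilon t_j}\le0.04(1+\epsilon)\le0.05 .
\]
At most $W$ levels have $t_{j_0}\le t_j\le y$. Among them, any level with $(1-\epsilon)t_j\ge F(w)$ has $F(u_j+w)\le t_j$, and so accepts with probability at most $\beta$.

Hence with probability at least $0.9$, level $j_0$ is stored and accepts, and the output lies in $[(1-\epsilon)t_{j_0},F(w)]$. The approximation factor is at most $(1+\epsilon)D/(1-\epsilon)^2$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Lower bounds and tightness}\label{sec:lower}

Any inequality satisfied by all Laplace$^c$ transforms now gives a lower bound for multi-pass algorithms in random order.

\subsection{Concavity is necessary}

\begin{corollary}\label{cor:concave}
Under the hypothesis of Theorem~\ref{thm:laplace}, all vectors $v_1,\dots,v_k$ with $|v_i|\le m/k$ satisfy
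\[
\min_iF(kv_i)\le\Lambda\,F(v_1+\dots+v_k)
\]
with $\Lambda=2^{O(rs)}D$. Under the hypothesis of Lemma~\ref{lem:glue}, the same holds with $\Lambda=O(\kappa D)$.
\end{corollary}
\begin{proof}
By concavity, $G(v_1+\dots+v_k)\ge\min_iG(kv_i)$.
\end{proof}

For the $\ell_p$ norm on $n$ keys with $p>1$, take $m=k=n$ and $v_i=e_i$. A $D$-approximation on $O(n^2)$ elements requires $rs=\Omega(\log(n^{1-1/p}/D))$, and a sample-based one requires rank $\Omega(n^{1-1/p}/D)$. For $p=2$ and small relative error, logarithmic space bounds are known from information complexity~\cite{BGW,BZ}, and~\cite{BZ} also gives the optimal dependence on the error.

The corollary applies equally to norms with no symmetry. Suppose that a monotone norm has tests with the same $r,s,D$ for all $m$. By homogeneity and continuity, the convex hull of $\{v\ge0:\|v\|\ge1\}$ misses the open ball of radius $1/\Lambda$. A separating hyperplane gives a linear function $\ell$ with $\|v\|\le\ell(v)\le\Lambda\|v\|$ for all $v\ge0$. So the norm is within $2^{O(rs)}D$ of a weighted sum.

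\subsection{Concavity is not sufficient}

Let the keys be the edges of the complete graph on $n$ vertices, and identify edge sets with $0/1$ vectors. Given $\theta$, let $Q$ be the random graph that contains each edge $x$ independently with probability $1-e^{-\theta_x}$. For an edge set $A$, the integrand in~\eqref{eq:G} is the probability that $A$ meets $Q$.

Let $A_k$ be the union of the stars of $k$ independent uniform vertices. For $k^2\le n/2$, let $B_k$ be a uniformly random matching with $k^2$ edges. If a fraction $p$ of the vertices are non-isolated in $Q$, then
\begin{equation}\label{eq:stars}
\Pr[A_k\text{ meets }Q]=1-(1-p)^k\ge\tfrac12\min\{1,kp\},\qquad
\Pr[B_k\text{ meets }Q]\le\min\{1,k^2p^2\}.
\end{equation}

\begin{corollary}
Consider $D$-approximations of maximum matching size on $n$ vertices and $O(n^3)$ edge arrivals. An $(r,s)$-algorithm requires $rs=\Omega(\log(\sqrt n/D))$, even in random order. A sample-based sketch requires rank $\Omega(\sqrt n/D)$.
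\end{corollary}
\begin{proof}
Take $m=n^2$ and $k=\lfloor\sqrt{n/2}\rfloor$. By~\eqref{eq:stars}, every transform has $\E G(B_k)\le2\,\E G(A_k)$. The matching size is $k^2$ for $B_k$ and at most $k$ for $A_k$. So $F\le G^2\le\Lambda F$ forces $\Lambda\ge k/4$. Now apply Theorem~\ref{thm:laplace} and Lemma~\ref{lem:glue}.
\end{proof}

Matching size is within a factor $3/2$ of the largest fractional matching with edge capacities $w$, which is a concave function of $w$. So for functions of several frequencies, concavity alone does not provide small sketches.

\subsection{Necessity of the losses}

\paragraph{Thinning.}
One bit suffices to compute the parity of the stream length. By~\eqref{eq:loo}, the last of $m$ elements with a common key changes a sketch of rank $\kappa$ with probability at most $\kappa/m$. A sample-based sketch for parity therefore has rank $\Omega(m)$, and Theorem~\ref{thm:sim} fails without thinning.

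\paragraph{Exponential dependence on $s$.}
The $\ell_2$ norm on $O(n^2)$ elements has a one-pass $2$-approximation with $s=O(\log n)$~\cite{AMS}. By Corollary~\ref{cor:concave}, sample-based tests with constant gap need rank $\Omega(\sqrt n)=2^{\Omega(s)}$. By the same concavity argument, $F\le G^2\le\Lambda F$ needs $\Lambda\ge\sqrt n$. So for one pass, Theorems~\ref{thm:sim} and~\ref{thm:laplace} are tight up to the constant in the exponent.

\paragraph{The square.}
For norms, removing the analogous logarithm is equivalent to a problem of Kwapie\'n~\cite{AKR}. In our setting it cannot be removed.

\begin{lemma}
There are statistics with $\Delta\le\sqrt m$ that have one-bit $(t,39)$-tests for all $t$, and for which $F\le G_1\le\Lambda F$ on $|w|\le m$ forces $\Lambda=\Omega(\log m)$ for every Laplace$^c$ transform $G_1$.
\end{lemma}
\begin{proof}
Let the keys be the edges on $n=m$ vertices. Define $F(w)$ as the minimum, over vertex sets $C$, of $|C|+\sqrt{z_C}$, where $z_C$ is the number of distinct edges of $w$ that avoid $C$. This function is monotone and subadditive, and $\Delta\le\sqrt m$.

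For $t<1$, accept if the data is nonempty. For $t\ge1$, let $q=\lceil12t\rceil$ and sample each vertex with probability $1/q$. Call it a hit if some edge of $w$ has both ends sampled. For the optimal $C$, a hit has probability at most $|C|/q+\min\{1,z_C/q^2\}\le F(w)/q$.

Now suppose that $F(w)>39t\ge3q$. Take a maximal subgraph with all degrees at most $q$, and let it have $z$ edges. At most $2z/q$ vertices have degree $q$ in it, and they cover all the other edges. So $F(w)\le2z/q+\sqrt z$, which gives $z\ge q^2$. Among $q^2$ of its edges, the number with both ends sampled has mean $1$ and second moment at most $1+2+1=4$. A hit therefore has probability at least $1/4$. The OR of four independent samples is a one-bit test.

For the lower bound, note that $F(A_1)=1$ and $F(B_k)=k$. Let $k$ range over the powers of two in $[1,\sqrt{n/2}]$. Since $\sum_kk^{-1}\min\{1,k^2p^2\}\le4p$, the bounds~\eqref{eq:stars} give
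\[
\sum_k\frac{\E G_1(B_k)}k\le4\,\E G_1(A_1)\le4\Lambda .
\]
Each of the $\Omega(\log n)$ terms on the left is at least $1$.
\end{proof}

\section{Conclusion}

On a thinned random stream, the output of an algorithm with few states is nearly determined by its rare transitions and by approximate counts of the others. Element mappings and distinct counters collect this information. For monotone subadditive statistics, this makes the multivariate complement Laplace transform the general form of what such algorithms can approximate, up to the factors in Theorem~\ref{thm:laplace}.

Two questions remain. The first is the best exponent of $N$ in Theorem~\ref{thm:sim}. The second concerns algorithms with a free clock. These can detect polynomially small biases with logarithmically many states~\cite{BGZ}, so approximate transition counts do not describe them. We do not know whether Theorem~\ref{thm:laplace} still holds for them.

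\end{document}
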